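# How Many Rules Does a Repair Program Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The repairs of an inconsistent database can be specified as the answer sets of a disjunctive logic program. The programs of Arenas, Bertossi and Chomicki are small for binary constraints, but their extension to longer universal constraints has exponentially many rules. We prove unconditional lower bounds on the number of rules, for rules of any length. Consider first programs that keep the persistence rules and have no auxiliary predicates. If their built-in conditions are conjunctions of $=$ and $\neq$, a set of constraints of size $O(n)$ over a fixed schema requires $2^n$ rules. With arbitrary built-ins, a set of size $O(k)$ over $O(k)$ predicates requires $2^k$ rules. Both bounds are tight up to a factor $2+o(1)$. We then drop persistence and admit $s$ binary and any number of unary auxiliary predicates, provided that answer sets are defined from the instance and its repair by quantifier-free formulas. The second set still requires $2^{\Omega(k/(s+1))}$ rules.

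## 1 Introduction

A database that violates its integrity constraints can still be queried. One considers its *repairs*, the consistent instances that differ minimally from it, and accepts the answers that hold in all of them (Arenas et al. 1999). Arenas, Bertossi and Chomicki (2002) showed how to obtain the repairs as the answer sets of a disjunctive program. Their program has a primed copy of each database predicate, persistence rules that copy the data by default, and a few further rules for each constraint.

They prove this correct for constraints with at most two database literals. For longer universal constraints they propose a stabilizing rule for every subset of the literals, and they leave open when simpler programs exist. The scheme of Greco et al. (2001) also expands into exponentially many rules. The annotated programs of Barceló and Bertossi (2003) have one rule per constraint, at the price of several auxiliary predicates per relation.

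These constructions give only upper bounds. A better program might treat several constraints jointly, use long rules with many variables, or encode the minimality test in an unexpected way. We know of no earlier lower bound that excludes such programs.

Call a program *plain* if it contains the persistence rules and has no auxiliary predicates. Our contributions are:

1. A lower bound of $2^n$ rules for plain programs whose built-ins are conjunctions of $=$ and $\neq$. The constraints have size $O(n)$ over a fixed schema, and $2^{n+1}+O(1)$ rules suffice.
2. A plain program for safe constraints that uses one disjunctive built-in and a reserved constant. Its number of rules per constraint is exponential only in the number of *predicates*.
3. A lower bound of $2^k$ rules for plain programs with arbitrary built-ins. The constraints have size $O(k)$, and the program in item 2 attains $2^{k+1}+O(k)$.
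4. A lower bound of $2^{\Omega(k/(s+1))}$ rules for the same constraints without persistence. Here $s$ binary and any number of unary auxiliary predicates are allowed, if their extensions have quantifier-free definitions. Within this class, the number of auxiliary predicates in annotated programs is optimal up to a factor $O(\log k)$.

Section 2 defines repair programs and section 3 gives the upper bounds. Section 4 introduces the hard constraints, and section 5 states the lower bounds. Section 6 discusses open issues and related work. Proofs are in the appendix.

## 2 Repairs and Repair Programs

An instance is a finite set of ground atoms over an infinite domain $D$. Predicates have arity at least one. A reserved value $\mathit{null}$ occurs in no instance or constraint.

A constraint is a universally quantified clause $L_1\vee\dots\vee L_m\vee\varphi$, where the $L_i$ are database literals and $\varphi$ contains only built-ins. All our constraints are *safe*: each variable occurs in a negative $L_i$. A *repair* of $r$ is an instance $r'$ that satisfies the constraints and makes the symmetric difference $r\,\Delta\,r'$ minimal under inclusion.

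The *derived literals* are the primed literals $p'(\bar t)$ and $\neg p'(\bar t)$, and the atoms of auxiliary predicates. A program is a finite set of function-free rules

$$L_1\vee\dots\vee L_a\ \leftarrow\ B_1,\dots,B_b,\ \mathit{not}\ C_1,\dots,\mathit{not}\ C_e,\ \varphi .$$

The head consists of derived literals. The $B_i$ and $C_i$ are derived literals or database atoms. The built-in condition $\varphi$ may be any fixed relation on $D$.

Let $K$ be the set of constants in the program and the constraints. As in section 5.1 of Arenas et al. (2002), variables range over a finite domain $D_0$ that contains $K$ and the constants of $r$. We leave the $\mathit{dom}$ atoms implicit.

**Definition 1.** Let $T$ be a consistent set consisting of $r$ and ground derived literals, and let $r\subseteq H\subseteq T$. Relative to $T$, the set $H$ *violates* a ground rule if $\varphi$ holds, every $B_i$ is in $H$, no $C_i$ is in $T$, and no $L_i$ is in $H$. It is *closed* if it violates no ground rule. The set $T$ is an *answer set* if it is closed and has no closed proper subset. □

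These are the consistent answer sets of Gelfond and Lifschitz (1991). Given $r$ and $r'$, the *change literals* are $A'$ for $A\in r'\setminus r$, and $\neg A'$ for $A\in r\setminus r'$.

**Definition 2.** A *representation* assigns to each derived literal $L(\bar x)$ a quantifier-free formula over equality, the database predicates (read in $r$) and their primed copies (read in $r'$). The set $T(r,r')$ consists of $r$ and the ground derived literals over $D_0$ whose formulas hold. It must contain all change literals, and its primed literals must be true in $r'$.

A program is a *repair program* for a set of constraints if, for some representation and for all $r$ and $D_0$, its answer sets are exactly the sets $T(r,r')$ with $r'$ a repair of $r$. □

This covers answer sets that list the whole repair, answer sets that list only the changes, and annotated answer sets. Each annotation of a relation counts as one predicate.

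**Definition 3.** A program is *plain* if it has no auxiliary predicates and contains, for each $p$, the persistence rules

$$p'(\bar X)\leftarrow p(\bar X),\ \mathit{not}\ \neg p'(\bar X);\qquad \neg p'(\bar X)\leftarrow \mathit{not}\ p(\bar X),\ \mathit{not}\ p'(\bar X).$$

It is *standard* if its built-in conditions are conjunctions of equalities and inequalities ($\neq$). □

An answer set of a plain program decides every primed atom. For plain programs we therefore let $T(r,r')$ contain all primed literals true in $r'$. Definition 2 then just restates the conclusion of Theorem 1 of Arenas et al. (2002).

## 3 Programs for Universal Constraints

A predicate is *insertable* if it occurs positively in some constraint. For a constraint $\psi$, let $n(\psi)$ be the number of its literals with an insertable predicate. Let $k(\psi)$ be the number of insertable predicates that occur negatively in $\psi$.

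Each rule that we write for $\psi=L_1\vee\dots\vee L_m\vee\varphi$ has the head $L_1'\vee\dots\vee L_m'$. Its body consists of $\neg\varphi$ and one test for each $L_i$. We consider three programs, all of which contain the persistence rules.

**(a)** A positive literal $p(\bar t)$ is tested by $\neg p'(\bar t)$ or by $\mathit{not}\ p(\bar t)$. A negative literal $\neg p(\bar t)$ is tested by $p(\bar t)$ or, if $p$ is insertable, by $p'(\bar t)$. There is a rule for every combination. This is essentially the scheme of Greco et al. (2001).

**(b)** Introduce the following abbreviations, with fresh variables $\bar Y,\bar Z$ at each use:

$$\mathsf{absent}_p(\bar t):\quad \neg p'(\bar Y),\ \mathit{not}\ p(\bar Z),\ (\bar Y=\bar t\vee \bar Z=\bar t),$$

$$\mathsf{present}_p(\bar t):\quad p'(\bar Y),\ \mathit{not}\ p'(\bar Z),\ (\bar Y=\bar t\vee \bar Z=\bar t).$$

There is a rule for every set $W$ of insertable predicates occurring negatively in $\psi$. It tests $p(\bar t)$ by $\mathsf{absent}_p(\bar t)$. It tests $\neg p(\bar t)$ by $\mathsf{present}_p(\bar t)$ if $p\in W$, and by $p(\bar t)$ otherwise. Each predicate also gets the fact $\neg p'(\mathit{null},\dots,\mathit{null})$.

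**(c)** Add auxiliary predicates defined by

$$p^{+}\leftarrow p;\qquad p^{+}\leftarrow p';\qquad p^{-}\leftarrow \mathit{not}\ p;\qquad p^{-}\leftarrow\neg p',$$

with the same arguments throughout. Test $p(\bar t)$ by $p^-(\bar t)$, and $\neg p(\bar t)$ by $p^+(\bar t)$. This is the idea of Barceló and Bertossi (2003).

**Theorem 1.** *For every finite set of safe constraints, (a), (b) and (c) are repair programs. Besides $O(1)$ rules per predicate, they have respectively $2^{n(\psi)}$ rules, $2^{k(\psi)}$ rules and one rule for each constraint $\psi$.* □

**Example 1.** For transitivity, $\neg p(x,y)\vee\neg p(y,z)\vee p(x,z)$, program (a) has eight rules for the constraint. Program (b) has two, both with head $\neg p'(X,Y)\vee\neg p'(Y,Z)\vee p'(X,Z)$. Their bodies are

$$p(X,Y),\ p(Y,Z),\ \mathsf{absent}_p(X,Z)$$

and

$$\mathsf{present}_p(X,Y),\ \mathsf{present}_p(Y,Z),\ \mathsf{absent}_p(X,Z).$$

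Two rules also suffice for any longer constraint on $p$ alone. □

## 4 The Hard Constraints

### 4.1 Constraints and instances

The schema has binary predicates $p_1,\dots,p_k,M,Q,E$. It has unary predicates $G$, $U_{j,b}$ and $V_{j,b}$, for $1\le j\le 2k$ and $b\in\{0,1\}$. Fix a constant $o$ and write $g$ for $G(o)$. Put

$$q_{2i-1}(x,z)=p_i(x,z),\qquad q_{2i}(x,z)=p_i(z,x).$$

We write $q_j(x,z)=1$ for the atom and $q_j(x,z)=0$ for its negation.

Given a list $(j_1,b_1),\dots,(j_R,b_R)$ with $R\ge3$, take (1)–(3) for all $j$ and $b$, together with (4):

$$g\wedge M(x,z)\wedge M(w,z)\wedge Q(x,w)\wedge q_j(x,z)=b\ \to\ q_j(w,z)=b\tag{1}$$

$$g\wedge M(x,z)\wedge M(w,z)\wedge E(x,w)\wedge U_{j,b}(w)\ \to\ q_j(x,z)=b\tag{2}$$

$$M(x,z)\wedge V_{j,b}(x)\ \to\ g\vee q_j(x,z)=b\tag{3}$$

$$g\wedge\bigwedge_{t\le R}M(x_t,z)\wedge\bigwedge_{t<R}E(x_t,x_{t+1})\wedge E(x_1,x_R)\ \to\ \bigvee_{t\le R}q_{j_t}(x_t,z)\ne b_t\tag{4}$$

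These are safe clauses without built-ins, with $O(k+R)$ literals in total. Only $G$ and the $p_i$ are insertable. We use two cases:

- $\mathit{Long}_n$ has $k=1$, and its list repeats the pair $(1,0)$ exactly $n$ times.
- $\mathit{Wide}_k$ has a list in which each of the $4k$ pairs $(j,b)$ occurs once.

Fix a repair program $\Pi$ for one of these sets, with auxiliary predicates of arity at most two. Let $\ell\ge2$ bound the number of variables in a rule.

A *frame* is a finite linearly ordered structure over $M,Q,E$ and the $U_{j,b},V_{j,b}$. We require that $M$ is asymmetric and that no element satisfies both $V_{j,0}$ and $V_{j,1}$. The *state* of an element is the set of $V$-predicates that it satisfies.

By Ramsey's theorem there is an infinite sequence of values outside $K\cup\{\mathit{null}\}$ that is indiscernible for the built-in conditions of $\Pi$. That is, their truth on arguments from $K$ and the sequence depends only on the arguments from $K$ and on the relative order of the others. We take the elements of frames from this sequence, in order. Isomorphic frames are then interchangeable.

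A frame $F$, viewed as a set of facts, determines two instances:

$$r_F=F\cup\{g\}\cup\{q_j(x,z): M(x,z),\ V_{j,0}(x)\},$$

$$r'_F=F\cup\{q_j(x,z): M(x,z),\ V_{j,1}(x)\}.$$

Let $T_F=T(r_F,r'_F)$, where $D_0$ consists of $K$ and the elements of $F$. A *solution* of $F$ assigns truth values to the $q$-atoms of $r_F\,\Delta\,r_F'$ so that (1), (2) and (4) hold. Here $g$ is taken to be true and all other $q$-atoms false.

Representations are quantifier-free, so restricting $T_F$ to an induced subframe $F'$ (and $K$) gives $T_{F'}$. Hence a closed set restricts to closed sets. Conversely, a violation of a ground rule is already visible on the at most $\ell$ elements that the rule mentions.

**Lemma 1.** *If $F$ has no solution, then $T_F$ is an answer set. If $F$ has a solution, then $T_F$ has a closed proper subset.* □

### 4.2 Sheets and obstructions

A *sheet* is a frame in which $M$ is empty and all $Q$- and $E$-edges go upward in the order. For a sheet $X$, the frame $X^z$ has a new greatest element $z$, with $M(x,z)$ for all $x\in X$.

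An assignment for $X^z$ gives each $x$ a *label* $y(x)\in\{0,1\}^{2k}$. Entry $j$ must be $0$ if $x$ satisfies neither $V_{j,0}$ nor $V_{j,1}$, and we consider only labels that obey this. If $y$ is a solution of $X^z$, we call it a solution of $X$ and call $(X,y)$ a *solved sheet*. The *kind* of a labelled element consists of its unary predicates and its label.

An *obstruction* is a sheet made of $R$ consecutive chains $x_{t,0},\dots,x_{t,\ell},w_t$. Chain $t$ has the facts

$$Q(x_{t,h},x_{t,h+1})\ \ (h<\ell),\qquad E(x_{t,\ell},w_t),\qquad U_{j_t,b_t}(w_t).$$

The *heads* $x_{1,0},\dots,x_{R,0}$ are joined by $E$-edges as in the body of (4). The $x$-elements of a chain share one state. All states are otherwise arbitrary.

**Lemma 2.** *An obstruction has no solution. Give each $w_t$ the zero label, and give the $x$-elements of chain $t$ a common label whose entry $j_t$ is $b_t$. Let $Y$ be a subsheet with at most $\ell$ elements.*

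1. *If $Y$ omits a head, this labelling is a solution of $Y$.*
2. *Otherwise, take any $t$ and any label $u$ whose entry $j_t$ is not $b_t$. Giving label $u$ to the elements of chain $t$ that precede the first one omitted by $Y$ produces a solution of $Y$.* □

### 4.3 Uniform closed sets

Lemma 1 provides closed sets, but says nothing about how they encode solutions. The next lemma shows that the encoding can be taken to work element by element, whatever the program.

A *colour* for an element $x$ of a sheet is a set of derived literals of $T_{X^z}$ with argument pair $(x,z)$ or $(z,x)$. We treat $x$ as a placeholder, so colours can be compared across elements.

**Lemma 3.** *Let $\Sigma$ be a set of states. There are a frame $P$, a position in its order, and a map $f$ from kinds with state in $\Sigma$ to colours, with the following property. For a sheet $X$ with states in $\Sigma$, let $X^*$ be $P$ with $X^z$ inserted at that position. Every colouring $\gamma$ of $X$ determines a set $H(X,\gamma)$, with $r_{X^*}\subseteq H(X,\gamma)\subsetneq T_{X^*}$, such that:*

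1. *Its derived literals on $(x,z)$ and $(z,x)$, for $x\in X$, are those of $\gamma(x)$.*
2. *Whether it contains any other literal depends only on the form of the literal and on the isomorphism type of the subsheet formed by its arguments in $X$.*
3. *If $y$ is a solution of $X$, then $H(X,f_y)$ is closed, where $f_y$ colours each element according to its kind.*

*Moreover, $P$ has $\ell$ isolated elements, and every element of $P$ that is a first argument of $M$ has its state in $\Sigma$.* □

The *form* of a literal is obtained by replacing its arguments in $X$ by their ranks among those arguments. An element is *isolated* if it occurs in no fact.

## 5 Lower Bounds

### 5.1 Standard programs

**Theorem 2.** *For $n\ge3$, every plain standard repair program for $\mathit{Long}_n$ has at least $2^n$ rules.* □

Program (a) is plain and standard here, and it has $2^{n+1}+O(1)$ rules. Some restriction on built-ins is necessary, since program (b) handles $\mathit{Long}_n$ with $O(1)$ rules.

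### 5.2 Arbitrary built-ins

For a rule $\rho$, let $W(\rho)$ be the set of indices $i$ such that $p_i'$ occurs in the body of $\rho$ under neither $\neg$ nor $\mathit{not}$.

Fix a program for $\mathit{Wide}_k$ and a set $I\subseteq\{1,\dots,k\}$. Apply Lemma 3 with a single state, in which the atoms of $p_i$ are inserted for $i\in I$ and deleted for $i\notin I$. Write $f(v)$ for the colour of an element with label $v$ and no $U$-predicate.

Let $\mathcal W_I$ be the family of those sets $W(\rho)$ that are contained in $I$. For a colour $c$ and $W\subseteq I$, let $\mathit{Opt}(c,W)$ be the set of labels $v$ such that $f(v)$ arises from $c$ by removing zero or more atoms of predicates $p_i'$ with $i\in I\setminus W$. Such removals cannot undo the violation of a rule $\rho$ with $W(\rho)=W$.

**Lemma 4.** *There is no colour $c$ such that, for all $W,W'\in\mathcal W_I$, both $\mathit{Opt}(c,W\cup W')\neq\emptyset$ and $|\mathit{Opt}(c,W)|\ge2$. In particular, $\mathcal W_I$ is nonempty and $f$ is injective on labels.* □

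**Theorem 3.** *Every plain repair program for $\mathit{Wide}_k$, with arbitrary built-ins, has for each $I\subseteq\{1,\dots,k\}$ a rule $\rho$ with $W(\rho)=I$. It therefore has at least $2^k$ rules.* □

Program (b) has $2^{k+1}+O(k)$ rules for these constraints.

### 5.3 Auxiliary predicates

Without persistence, a program can use the primed literals of unchanged atoms as working space. Auxiliary predicates supply more space. The last theorem limits what this can achieve.

**Theorem 4.** *Let $\Pi$ be a repair program for $\mathit{Wide}_k$ in the sense of Definition 2, with arbitrary built-ins. Suppose that it has $s$ binary auxiliary predicates, any number of unary ones, and none of higher arity. Then $\Pi$ has at least*

$$2^{\,k/(64s+224)\,-\,2}$$

*rules.* □

A polynomial number of rules thus requires $s=\Omega(k/\log k)$. Program (c) has $O(k)$ rules with $s=2k+6$.

**Remark 1.** Theorems 3 and 4 need the requirement that primed literals be true in the repair. In program (b), the set $W$ only records which primed relations can supply a dummy value for $\bar Y$. Suppose a program could plant a spurious tuple of reserved values in each primed relation, and keep those values out of the constraint's own variables. Then the largest $W$ would suffice. □

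## 6 Conclusions

The exponential number of rules in plain repair programs cannot be removed by a better choice of rules. In the standard syntax the exponent is the number of literals with insertable predicates. With arbitrary built-ins it is the number of insertable predicates. In both cases the worst-case bounds agree up to a factor $2+o(1)$.

Three issues remain open: (a) the logarithmic gap in the number of auxiliary predicates; (b) lower bounds when auxiliary predicates have higher arity, or extensions that are not quantifier-free; (c) whether Theorem 2 survives order comparisons.

The closest earlier results are the constructions of Arenas et al. (2002), Greco et al. (2001), Barceló and Bertossi (2003) and Barceló et al. (2003). Staworko and Chomicki (2010) show that consistent query answering under universal constraints can be $\Pi_2^p$-complete in data complexity. That result concerns a fixed set of constraints and does not bound the size of programs. Pearce et al. (2002) note that expanding nested rule bodies by distributivity is exponential, and avoid this with new atoms. Lifschitz and Razborov (2006) prove a superpolynomial bound for translating programs into propositional formulas over the same atoms, under a complexity assumption.

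Several of our tools are borrowed. Lemma 3 adapts ideas developed for monotone monadic SNP: the sparse instances of Feder and Vardi (1998) and the canonical colourings of Bodirsky et al. (2018). Its first step is the amalgamation method of Nešetřil and Rödl (1976). Theorem 2 uses the classical preservation of conjunctive queries under products. The counting in Theorem 4 is the "limit" argument of Håstad et al. (1995).

## Appendix: Proofs

### Proof of Theorem 1

Consider first (a) and (b). Call a set $r'$ of atoms over $D_0$ *admissible* if all atoms of $r'\setminus r$ have insertable predicates and, in case (b), it contains no atom $p(\mathit{null},\dots,\mathit{null})$.

Every repair is admissible. Indeed, consistency is preserved when we discard the inserted atoms of non-insertable predicates. By safety, it is also preserved when we discard all atoms with a constant foreign to $r$ and the constraints.

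Every answer set is $T(r,r')$ for an admissible $r'$. The persistence rules make it decide all primed atoms. If $p$ is not insertable, $p'$ occurs positively in no head except that of its persistence rule. In case (b), the facts exclude the null tuples.

Fix $T=T(r,r')$ with $r'$ admissible. A subset $H$ satisfies the persistence rules exactly when it omits only change literals. Such a set also satisfies the null facts. These sets correspond bijectively to the instances $r_H$ with $r\,\Delta\,r_H\subseteq r\,\Delta\,r'$, where $r_H$ performs just the changes recorded in $H$. For a ground atom $A$,

$$A\notin r_H\iff A'\notin H\ \text{ and }\ (\neg A'\in H\text{ or }A\notin r),$$

$$A\in r_H\iff \neg A'\notin H\ \text{ and }\ (A'\in H\text{ or }A\in r).$$

It suffices to show that $H$ violates a rule for $\psi$ exactly when $r_H$ violates $\psi$. For (a) this follows from the two equivalences, since for a non-insertable predicate $A'\in H$ implies $A\in r$.

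For (b), suppose that $H$ violates a rule. The equivalences show that each literal of $\psi$ is false in $r_H$, except possibly one tested by $\mathsf{present}_p$ with $\bar Z=\bar t$. In that case $\neg A'\in T\setminus H$, so $A$ is a deletion that $r_H$ does not perform, and $A\in r_H$.

Conversely, suppose that $r_H$ falsifies a ground instance of $\psi$. Let $W$ consist of the insertable predicates $p$, negative in $\psi$, for which $H$ contains some atom $p'(\bar a)$. No head literal is in $H$, and the tests succeed as follows.

- In $\mathsf{absent}_p(\bar t)$, set one of $\bar Y,\bar Z$ to $\bar t$ as the first equivalence dictates, and the other to the null tuple.
- In $\mathsf{present}_p(\bar t)$, take $\bar Y=\bar t$ and $\bar Z$ null if $A'\in H$. Otherwise $A$ is a deletion that $r_H$ does not perform, so $A'\notin T$. Then take $\bar Z=\bar t$ and $\bar Y=\bar a$.
- For a negative literal with $p\notin W$, the second equivalence gives $A\in r$.

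For (c), a closed set stays closed if we shrink its auxiliary part to what the four defining rules derive. On such sets the rule for $\psi$ acts as the rules of (a) do, with every predicate treated as insertable. So the answer sets are those of that program, extended by the representation $p^+\equiv p\vee p'$ and $p^-\equiv\neg p\vee\neg p'$. □

### Proof of Lemma 1

The instance $r_F'$ is consistent, because $g$ is false in it and (3) holds by construction. Consider a consistent $r''$ with $r_F\,\Delta\,r''\subseteq r_F\,\Delta\,r_F'$. If $g\notin r''$, then (3) forces $r''=r'_F$. The consistent $r''$ that contain $g$ are precisely the solutions. Hence $r_F'$ is a repair, and $T_F$ an answer set, exactly when $F$ has no solution.

In every case $T_F$ is closed. Indeed, $F$ is an induced subframe of a frame without solutions, obtained by adding a disjoint $N^z$ for an obstruction $N$ (Lemma 2). So if $F$ has a solution, $T_F$ fails to be an answer set only because it has a closed proper subset. □

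### Proof of Lemma 2

Constraints (1) and (2) force entry $j_t$ of head $t$ to be $b_t$, which contradicts (4).

The given labelling satisfies (1) and (2). The only match of the body of (4) is the sequence of heads. This proves item 1.

In item 2, $Y$ omits some $x_{t,h}$, and the least such $h$ satisfies $1\le h\le\ell$. The relabelled elements have no $Q$-edge to the rest of $Y$ and do not include $x_{t,\ell}$. So (1) and (2) still hold, and literal $t$ of (4) is now true. □

### Proof of Lemma 3

We use two published theorems.

- **Erdős and Hajnal (1966).** For all $a\ge2$, $\kappa$ and $R$, there is a finite $a$-uniform hypergraph with chromatic number above $\kappa$ and no cycle of length at most $R$.
- **Abramson and Harrington (1978); Nešetřil and Rödl (1983).** Let $S$ and $S'$ be finite ordered relational structures, and let $\kappa\ge1$. There is a finite ordered structure such that every $\kappa$-colouring of its induced copies of $S'$ is constant inside some induced copy of $S$.

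Let $S_0$ be the concatenation of all solved sheets with at most $\ell$ elements and states in $\Sigma$, up to isomorphism. It is a solved sheet.

*Step 1.* We build a solved sheet $S_1$ with the following property. Whenever its elements are given colours, it contains a labelled induced copy of $S_0$ in which elements of the same kind have the same colour.

It is enough to do this for one kind and an arbitrary solved sheet $S$. The construction adds no new kinds, so it can be iterated over the kinds, and the copies extracted in reverse order.

Suppose that $S$ has $a\ge2$ elements of the chosen kind; otherwise there is nothing to do. Take an Erdős–Hajnal hypergraph, with $\kappa$ the number of colours, and order its vertices. On each hyperedge place a copy of $S$, using the vertices of the hyperedge, in order, as the elements of that kind. All other elements of the copy are new. Extend the orders to a linear order of the union.

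Two copies share at most one element, so every copy is induced. Each edge lies in a copy, so (1) and (2) hold. Since $E$ goes upward, a match of the body of (4) is a cycle through $R$ distinct elements. If its edges did not all lie in one copy, the points where it changes copies would yield a hypergraph cycle of length at most $R$. Hence (4) holds too. Finally, every colouring makes some hyperedge monochromatic.

*Step 2.* Apply the second theorem once for each ordered structure with one or two elements. This gives a structure $S_2$ such that every $\kappa'$-colouring of its subsets of size one or two admits an induced copy of $S_1$, ignoring labels, on which the colour depends only on the isomorphism type. Take $\kappa'$ to be the number of sets of derived literals over $|K|+\ell+4$ named values. Discard the elements of $S_2$ that lie in no copy of $S_1$.

For each induced copy of $S_1$ in $S_2$, add a new element $z$ above $S_2$, with $M(x,z)$ for exactly the elements $x$ of that copy. The resulting frame $F$ has a solution: for each $z$, use the labels of $S_1$.

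*Step 3.* Concatenate three copies of $F$ and $\ell$ isolated elements. By Lemma 1 this frame has a closed set $H$ that omits some derived literal. Let $P$ be the subframe formed by the isolated elements and by the arguments of that literal outside $K$. There are at most two such arguments, so one copy of $F$ is disjoint from $P$. We work in that copy, which also fixes the position in $P$.

Colour each subset $e$ of $S_2$ of size one or two by the forms of the derived literals of $H$ with arguments in $e\cup P\cup K$. Step 2 gives a copy of $S_1$ on which this depends only on the isomorphism type of $e$. Let $z$ be the element added for that copy.

Now give each $x$ in the copy the colour that $H$ has on $(x,z)$ and $(z,x)$. Step 1 gives a copy of $S_0$ on which this colour is a function $f$ of the kind. Every kind with state in $\Sigma$ occurs in $S_0$, as a one-element solved sheet.

Define the derived literals of $H(X,\gamma)$ in three groups.

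- Those with all arguments in $P\cup K\cup\{z\}$ are as in $H$.
- Those on $(x,z)$ and $(z,x)$, for $x\in X$, are given by $\gamma(x)$.
- Any other literal has one or two arguments in $X$ and does not mention $z$. Copy its status from an isomorphic subset of our copy of $S_0$. If there is none, give it the status it has in $T_{X^*}$.

All predicates have arity at most two, so this covers every literal. Items 1 and 2 hold, and the literal omitted by $H$ is still omitted.

For item 3, a ground rule mentions a subsheet $Y$ of at most $\ell$ elements. This subsheet is solved by $y$, so it has a labelled copy $Y'$ in $S_0$. The restriction of $H(X,f_y)$ to $Y^*$ is isomorphic to the restriction of $H$ to $P\cup Y'\cup\{z\}$, which is closed. □

### Proof of Theorem 2

Write $p$ for $p_1$. Apply Lemma 3 to the three states $\mathit{out}=\emptyset$, $\mathit{ins}=\{V_{1,1}\}$ and $\mathit{del}=\{V_{1,0}\}$. A label is now a single bit, which must be $0$ in state $\mathit{out}$. In obstructions we give every $w_t$ the state $\mathit{out}$.

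By persistence, closed sets omit only change literals. Consider an element with state $\delta\in\{\mathit{ins},\mathit{del}\}$, label $v$ and no $U$-predicate. Its colour is determined by one bit $f_\delta(v)$, which is $1$ if the change literal of $p(x,z)$ is present.

*Step 1: $f_\delta(0)\ne f_\delta(1)$.* Suppose otherwise. Take an obstruction $N$ with all $x$-elements in state $\delta$, and let $y$ be the zero labelling. By Lemma 1, $T_{N^*}$ is an answer set, so $H(N,f_y)$ violates a ground rule. By Lemma 2, the subsheet mentioned by that rule has a solution with the same colours. This contradicts Lemma 3.

*Step 2: two incompatible states.* Each literal of a violated ground rule imposes one *test* on its underlying atom $A$. The following table lists the tests passed by $A=p(x,z)$.

| State and bit | Tests passed |
|---|---|
| $\mathit{out}$ | $A\notin r,\ \ A'\notin T,\ \ \neg A'\in H,\ \ A'\notin H$ |
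| $\mathit{ins}$, 1 | $A\notin r,\ \ \neg A'\notin T,\ \ A'\in H,\ \ \neg A'\notin H$ |
| $\mathit{ins}$, 0 | $A\notin r,\ \ \neg A'\notin T,\ \ A'\notin H,\ \ \neg A'\notin H$ |
| $\mathit{del}$, 1 | $A\in r,\ \ A'\notin T,\ \ \neg A'\in H,\ \ A'\notin H$ |
| $\mathit{del}$, 0 | $A\in r,\ \ A'\notin T,\ \ A'\notin H,\ \ \neg A'\notin H$ |

Choose states $(\sigma_0,\sigma_1)$ as follows:

- $(\mathit{out},\mathit{ins})$ if $f_{\mathit{ins}}(0)=1$;
- $(\mathit{out},\mathit{del})$ if $f_{\mathit{ins}}(0)=f_{\mathit{del}}(0)=0$;
- $(\mathit{ins},\mathit{del})$ otherwise.

The tests passed with label $0$ in both states are, respectively, $\{A\notin r\}$, $\{A'\notin T,\ A'\notin H\}$ and $\{A'\notin H\}$. In each case, by Step 1 and the table, they are also passed in state $\sigma_1$ with label $1$.

*Step 3: $2^n$ violated rules.* For $\alpha\in\{0,1\}^n$, take the obstruction whose chain $t$ has state $\sigma_{\alpha_t}$, with all labels $0$. Add one element without edges, in state $\mathit{ins}$, labelled so that its bit is $0$. Call the resulting labelled sheet $(N_\alpha,y_\alpha)$.

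Let $H_\alpha$ be the restriction of $H(N_\alpha,f_{y_\alpha})$ to $N_\alpha^z$. It omits only change literals, since $y_\alpha$ solves every subsheet with at most two elements. Because of the added element, it is a proper subset of the answer set $T_{N_\alpha^z}$. It therefore violates some rule $\rho_\alpha$ under a substitution $\theta_\alpha$. We show that the $\rho_\alpha$ are distinct.

Suppose that $\rho_\alpha=\rho_\beta=\rho$, where $\alpha_t=1$ and $\beta_t=0$. To each variable $\xi$ of $\rho$ associate the pair $(\xi\theta_\alpha,\xi\theta_\beta)$. Let $Y$ consist of those pairs that lie in $N_\alpha\times N_\beta$, ordered lexicographically.

Make $Y$ a sheet by letting a $Q$-, $E$- or $U$-fact hold when it holds in both coordinates. Take states and labels from the first coordinate. If $Y$ contains all the pairs $(x_{i,0},x_{i,0})$, give label $1$ to the pairs $(x_{t,h},x_{t,h})$ that precede the first such pair missing from $Y$.

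The resulting labelling $y$ is a solution of $Y$. The relabelled pairs have no $Q$-edge to other pairs, and they do not include $(x_{t,\ell},x_{t,\ell})$, since $|Y|\le\ell$. So (1) and (2) hold. A match of (4) projects to a match in both coordinates. It therefore consists of the pairs of heads, and its literal $t$ is true. By Lemma 3, $H(Y,f_y)$ is closed.

Define a substitution $\theta$ through the pairs:

- a pair in $Y$ goes to itself;
- a pair $(a,a)$ with $a\in K\cup\{z\}$ goes to $a$;
- the remaining pairs go to distinct isolated elements of $P$.

Two terms are equal under $\theta$ exactly when they are equal under both $\theta_\alpha$ and $\theta_\beta$. Since $\rho$ is standard, its built-in condition holds under $\theta$.

Consider a literal of $\rho$ with underlying atom $A$. Both $A\theta_\alpha$ and $A\theta_\beta$ pass its test, and we claim that $A\theta$ does too. Call a ground atom *void* if it belongs to neither of the two instances of its frame. All void atoms pass the same tests.

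- Suppose that $A\theta$ is void. For each predicate, each argument position of a non-void atom is confined to just one of the sheet, $\{z\}$ and $\{o\}$. So if $A\theta_\alpha$ and $A\theta_\beta$ were both non-void, the definition of $Y$ would make $A\theta$ non-void. Hence one of them is void, and $A\theta$ passes the test.
- Suppose that $A\theta=p(x,z)$ for a relabelled $x$. Then Step 2 applies.
- In all other cases $A\theta$ is non-void and passes the same tests as $A\theta_\alpha$. For $p$, the state and label agree. For $g$, use item 2 of Lemma 3. Atoms of the other predicates are unchanged facts on both sides.

Thus $H(Y,f_y)$ violates $\rho\theta$, a contradiction. □

### Proof of Lemma 4

Suppose that $c$ has both properties. We claim that for each $j$ there is a bit $\beta_j$ such that every $\mathit{Opt}(c,W)$, $W\in\mathcal W_I$, contains a label with entry $j$ equal to $\beta_j$. Otherwise there would be $W$ and $W'$ such that all labels in $\mathit{Opt}(c,W)$ have entry $0$ and all labels in $\mathit{Opt}(c,W')$ have entry $1$. This is impossible, because both sets contain the nonempty set $\mathit{Opt}(c,W\cup W')$.

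Take an obstruction $N$ in our single state. Its chains are indexed by the pairs $(j,b)$. Define a colouring $\gamma$ as follows.

- The $x$-elements of chain $(j,\beta_j)$ get colour $c$.
- Those of chain $(j,1-\beta_j)$ get colour $f(v_j)$, for some label $v_j$ with entry $j$ equal to $1-\beta_j$.
- Each $w_t$ gets the colour that $f$ assigns to it under the zero label.

Since $T_{N^*}$ is an answer set, $H(N,\gamma)$ violates a ground instance of some rule $\rho$. The set $T_{N^*}$ has no atom of $p_i'$ with $i\notin I$, so $W=W(\rho)$ belongs to $\mathcal W_I$. Let $Y$ be the subsheet that this ground rule mentions.

Label chain $(j,1-\beta_j)$ by $v_j$. Label chain $(j,\beta_j)$ by a member of $\mathit{Opt}(c,W)$ with entry $j$ equal to $\beta_j$. If $Y$ omits a head, this is a solution of $Y$ by Lemma 2.

Otherwise, two members of $\mathit{Opt}(c,W)$ differ in some entry $j$, so one of them, $u$, has entry $j$ different from $\beta_j$. Relabel chain $(j,\beta_j)$ with $u$ as in Lemma 2.

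In either case we have a solution $y$ of $Y$. The set $H(Y,f_y)$ arises from $H(Y,\gamma)$ by removing atoms of predicates $p_i'$ with $i\notin W$. None of these is among the positive body literals of $\rho$, so the ground rule is still violated. This contradicts Lemma 3.

If $\mathcal W_I$ were empty, every colour would have both properties. If $f(u)=f(v)$ with $u\ne v$, then $c=f(v)$ would have them. □

### Proof of Theorem 3

Fix $I$. By persistence, $f(v)$ is determined by which of the $2k$ change literals on $(x,z)$ and $(z,x)$ it contains. Since $f$ is injective and there are $2^{2k}$ labels, every subset of these literals occurs.

Let $c$ be the colour that contains them all. Then $\mathit{Opt}(c,W)$ is nonempty for every $W\subseteq I$, and it has at least two members when $W\ne I$. By Lemma 4, $I\in\mathcal W_I$. □

### Proof of Theorem 4

Fix $I$ and put $m=2|I|$ and $d=2s+7$. Let $w$ be the largest size of a member of $\mathcal W_I$, and put $h=4w+1$. We show that $h\ge m/(8d)$. Suppose otherwise; in particular, $d<m/8$.

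The colours $f(v)$ are subsets of a set of at most $2k+2s+6$ literals. This set includes the set $J$ of the $m$ atoms $p_i'(x,z)$ and $p_i'(z,x)$ with $i\in I$. Since $f$ is injective, at least $2^{m-d+1}$ of the colours $f(v)$ have the same part $c_0$ outside $J$. Let $\mathcal Z$ be the family of their complements in $J$.

By Hoeffding's inequality, at most $e^{-m/8}2^m\le2^{m-d}$ subsets of $J$ have size below $m/4$. So at least $2^{m-d}$ members of $\mathcal Z$ have size at least $m/4$. Count the pairs $(Z_0,Z)$ with $Z\in\mathcal Z$, $Z_0\subseteq Z$ and $|Z\setminus Z_0|=d$. Their number is at least

$$2^{m-d}\Big(\frac{m}{4d}\Big)^{d}=2^m\Big(\frac{m}{8d}\Big)^d>2^mh^d.\tag{5}$$

Call $Z_0\subseteq J$ *blocked* if some set of at most $h$ elements meets $Z\setminus Z_0$ for every $Z\in\mathcal Z$ with $Z\supsetneq Z_0$. Suppose that every subset of $J$ is blocked, and fix a blocking set for each. In any counted pair, we can then reach $Z$ from $Z_0$ by adding, $d$ times, an element of the current blocking set. There would be at most $2^mh^d$ pairs, contrary to (5).

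So some $Z_0$ is not blocked. Put $c=c_0\cup(J\setminus Z_0)$, and let $W,W'\in\mathcal W_I$. The predicates indexed by $W\cup W'$ account for at most $4w$ elements of $J$. Some $Z\in\mathcal Z$ with $Z\supsetneq Z_0$ has $Z\setminus Z_0$ disjoint from them, and its label belongs to $\mathit{Opt}(c,W\cup W')$.

Avoiding in addition one element of $Z\setminus Z_0$ yields a second such label. Hence $|\mathit{Opt}(c,W)|\ge2$, which contradicts Lemma 4.

We conclude that $w\ge |I|/(16d)-1/4$. Thus each of the at least $2^{k-1}$ sets $I$ with $|I|\ge k/2$ contains a set $W(\rho)$ of size at least $w_0=k/(32d)-1/4$. One such $W(\rho)$ is contained in at most $2^{k-w_0}$ sets $I$. The number of rules is therefore at least

$$2^{w_0-1}\ge 2^{\,k/(64s+224)-2}.\qquad\Box$$
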